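# Optimal Batch-Regret-Oracle Tradeoff for Batch Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch linear contextual bandits with i.i.d. context sets that can be accessed only through a linear optimization oracle. Zhang, Ji and Zhou determined the batch-regret tradeoff up to logarithmic factors, with an algorithm that inspects all $K$ actions. We attain their bound for every number of batches using $\tilde O(\min\{K,d\})$ oracle calls per context in the first batch and six calls per context afterwards. The number of actions may be exponential or infinite, and the leading term of our bound has no logarithmic factor in the horizon.

We also prove that the optimal regret depends on the oracle budget $Q$, and we give matching bounds on this dependence. The factor $\min\{K,d\}$ in the earlier upper bound is replaced by $\min\{K,d\}/\log\min\{K,2^d,Q\}$. In particular, with $M$ batches and exponentially many actions, every algorithm with a polynomial budget can be forced to lose a factor of order $(d/\log d)^{1/(2^M-1)}$ against the unrestricted minimax regret.

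## 1 Introduction

In many online decision problems, deploying a policy is expensive and the available actions are too numerous to list. A routing service, for example, is updated rarely and chooses among exponentially many paths for each request. It can find the best path for a given linear score, but it cannot compute a confidence interval for every path. This paper asks how much regret the two restrictions cost together.

**Batch Learning.** We use the two batch models of Zhang, Ji and Zhou [1]. A *policy* is a randomized map from a context set to one of its elements.

**Definition 1 (Batch complexity).** An algorithm has batch complexity $M$ if it divides the $T$ rounds into at most $M$ consecutive batches and runs one policy in each. The length of a batch may depend only on earlier batches. In the *context-blind* setting, the same holds for the policy. In the *context-aware* setting, the policy may also depend on the context sets of its own batch.

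**Oracle Access.** The oracle of a set $X\subset\mathbb R^d$ returns $\mathcal O_X(u)\in\arg\max_{x\in X}x^\top u$. Its measurable tie-breaking rule is part of the instance.

**Definition 2 (Oracle budget).** An algorithm has oracle budget $Q$ if it sees each context set only through its oracle, calls each oracle at most $Q$ times over the whole run, and always plays a vector returned by the current oracle. We write $Q=\infty$ for algorithms that see the sets in full.

### 1.1 Our Contributions and Technical Ingredients

Let $d$ be the dimension, $K\in[2,\infty]$ the number of actions, and $B\ge1$ a bound on the norm of the hidden vector. Put

$$h=\min\{d,K\},\quad L=\min\{d,\log K\},\quad \tilde d=dL,\quad \ell=\lceil10\ln(2dTB)\rceil,\quad Q_0=48h\ell .$$

Throughout, $M\ge2$ and $T\ge\tilde d$, and $C,c>0$ denote universal constants. With $a_M=1/(2-2^{1-M})$ and $\kappa\in[1,\infty]$, define

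$$\mathcal R_M(\kappa)=\min\Big\{T^{a_{M-1}}\tilde d^{\,1-a_{M-1}},\ \ T^{a_M}\tilde d^{\,1-a_M}\kappa^{1/(2^M-1)}\Big\}.$$

For $K\le2^d$ and $Q=\infty$, the context-blind bounds of [1], with their dependence on $\log K$ written out, are $\mathrm{polylog}(dT)\,\mathcal R_M(h)$ from above and $\mathcal R_M(h/L)/\mathrm{polylog}(dT)$ from below.

#### 1.1.1 Optimal Context-blind Tradeoff

**Theorem 1.** *Let $Q\ge6$ be an integer. Set $\kappa=h/\min\{L,\log(2Q/Q_0)\}$ if $Q\ge Q_0$, and $\kappa=\infty$ otherwise. Algorithm 1 is context-blind, has batch complexity $M$ and oracle budget $Q$, and satisfies*

$$R_T\le C\big(\mathcal R_M(\kappa)+d\ell^9\big)\qquad\text{and}\qquad R_T\le C\ell^2\,\mathcal R_M(\kappa).$$

*It makes at most six calls to each context after the first batch, and $\mathrm{poly}(d)$ arithmetic operations per call.*

The budget $Q_0$ therefore already gives the main theorem of [1], without enumerating the actions and without the polylogarithmic factor in the leading term. Larger budgets give smaller regret.

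**Corollary 1.** *With $M=2+\lceil\log\log(2T/\tilde d)\rceil$ and $Q=6$, Algorithm 1 has regret $O\big(\sqrt{dT\min\{d,\log K\}}+d\ell^9\big)$.*

The best earlier bound we know of for an oracle-efficient algorithm with $O(\log\log T)$ batches is $\tilde O(d^{3/2}\sqrt T)$ [2].

The dependence on $Q$ in Theorem 1 is necessary.

**Theorem 2.** *Let $B\ge\sqrt d$ and $1\le Q\le\infty$. For every context-blind algorithm with batch complexity $M$ and oracle budget $Q$, there is an instance on which $R_T\ge c\,\mathcal R_M(\kappa)$, where*

$$\kappa=\frac{h}{\min\{L,\log(Q+h)\}}.$$

*If $Q\le h/16$ and $B\ge d^3T$, the same holds with $\kappa=\infty$.*

Since $\mathcal R_M(\kappa)\ge\sqrt{\tilde dT}$, the additive term in Theorem 1 is absorbed once $T\ge d\ell^{18}$. Under the stated conditions on $B$, the minimax regret is then given by the following table up to universal constants. For smaller $T$, the table is correct within $O(\ell^2)$.

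| Oracle budget | Minimax regret |
|---|---|
| $6\le Q\le h/16$ | $\mathcal R_M(\infty)$ |
| $Q_0^2\le Q\le 2^L$ | $\mathcal R_M(h/\log Q)$ |
| $\max\{Q_0^2,2^L\}\le Q\le\infty$ | $\mathcal R_M(h/L)$ |

For $Q_0\le Q<Q_0^2$, the two theorems match up to logarithmic factors. We do not locate the transition inside the window $h/16<Q<Q_0$.

As an example, take $K=2^d$, $T=d^4$ and $B=\sqrt d$. A budget polynomial in $d$ loses a factor of order $(d/\log d)^{1/(2^M-1)}$, which is $(d/\log d)^{1/3}$ for two batches. Here the two bounds of [1] differ by a power of $d$. Up to logarithms, their lower bound is the right answer for unrestricted algorithms, and their upper bound is the right answer for polynomial budgets.

#### 1.1.2 Learning the Exploration Policy with an Oracle

Our main tool is a procedure that turns past contexts into one fixed exploration policy. The procedure and the resulting policy each use three oracle calls per context. The policy controls both its own regret and the error of the next estimate (Lemma 5), and it never eliminates an action or maximizes a confidence width.

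#### 1.1.3 Optimal Context-aware Tradeoff

When the contexts of a batch are available in advance, the oracle restriction does not change the rate.

**Theorem 3.** *There is a context-aware algorithm with batch complexity $M$, oracle budget $6$, and $R_T\le C(T^{a_M}\tilde d^{\,1-a_M}+d\ell^9)$. If $B\ge\sqrt d$, every context-aware algorithm with batch complexity $M$ has $R_T\ge c\,T^{a_M}\tilde d^{\,1-a_M}$ on some instance, even when $Q=\infty$.*

### 1.2 Related Works

#### 1.2.1 Bandit Learning with Limited Adaptivity

Gao et al. [3] obtained the batch-regret tradeoff for multi-armed bandits, and our treatment of adaptive batch lengths builds on theirs. Ruan, Yang and Zhou [4] showed that $O(\log\log T)$ batches suffice for arbitrary context distributions. Simulating a reward-free algorithm on past contexts and deploying a mixture of its iterates is an idea from [1, 4, 5]. From [1] we also take the splitting of each batch, the clipped update, a matrix concentration inequality, and the cube contexts and frequent and rare arms of the lower bound.

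Hanna, Yang and Fragouli obtained regret $\tilde O(d\sqrt T)$ through a net of exponential size [6], and $\tilde O(d^{3/2}\sqrt T)$ with a linear optimization oracle [2]. Yu and Oh [7] attain near-minimax regret with $O(\log\log T)$ parameter updates. Their running time is linear in $K$, and their decision rule changes inside a batch.

#### 1.2.2 Linear Bandits with an Optimization Oracle

Gaussian widths were developed as convex design objectives by Katz-Samuels et al. [8] and Wagenmaker et al. [9]. The closest analysis to ours is that of Gopalan [10], who obtains regret $O(d\sqrt T)$ on a fixed action set with one oracle call per round. His algorithm adds Gaussian noise to a frozen estimate, and his proof compares the regression error with a Gaussian through a convex, gap-penalized function. Our Lemmas 1(c) and 2 are variants of that comparison. His staged algorithm uses logarithmically many stages and changes its sampling covariance in every round, so it does not meet Definition 1.

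Brieden et al. [11] showed that polynomially many oracle calls approximate the Euclidean radius of a convex body within $\Theta(\sqrt{d/\log d})$ and no better. This phenomenon underlies our Lemmas 3 and 6. Discounted elliptical potentials, which we use to remove a logarithm, appear in work on nonstationary bandits [12].

### 1.3 Organization

Section 2 fixes the model and Section 3 outlines the proofs. Section 4 proves Theorem 1, using the exploration procedure of Section 5 and the comparison lemmas proved in Section 6. Sections 7 and 8 prove Theorems 2 and 3. Section 9 concludes, and Appendix A collects technical lemmas.

## 2 Preliminaries

**Linear Contextual Bandits with Stochastic Context Sets.** The context sets $X_1,\dots,X_T$ are i.i.d. from an unknown distribution $D$. Each is a nonempty compact subset of the Euclidean unit ball with at most $K$ elements. The unknown vector $\theta$ satisfies $\|\theta\|_2\le B$, and almost surely $|x^\top\theta|\le1$ for all $x\in X_t$. The choice $B=\sqrt d$ covers the assumption $\|\theta\|_\infty\le1$ of [1], and longer feature vectors can be rescaled at the cost of increasing $B$.

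Playing $y_t\in X_t$ yields $r_t=y_t^\top\theta+\epsilon_t$. The noises are independent of each other, of the contexts and of the learner's random seed. They are centered and satisfy $\mathbb Ee^{s\epsilon_t}\le e^{s^2/2}$ for all real $s$. The regret is

$$R_T=\mathbb E\sum_{t\le T}\max_{x\in X_t}(x-y_t)^\top\theta .$$

**Notations.** We write $\log$ for the logarithm in base $2$, and $\|x\|_A^2=x^\top Ax$. Let $\lambda=B^{-2}$ and $\mu=\lambda/T$. The *ridge estimate* from a set of rounds is $\Lambda^{-1}\sum r_ty_t$, where $\Lambda=\lambda\mathbf I+\sum y_ty_t^\top$. To vectors $z_1,\dots,z_N$ we attach the *discounted matrices* $A_i$ and the undiscounted sum $U$:

$$A_1=e^{-\ell/N}\mu\mathbf I,\qquad A_{i+1}=e^{-\ell/N}(A_i+z_iz_i^\top),\qquad U=\mu\mathbf I+\sum_{i\le N}z_iz_i^\top. \tag{1}$$

Given $\kappa$, let $\gamma=\mathcal R_M(\kappa)/\tilde d$, $\bar\kappa=\min\{\kappa,\gamma\}$ and $u_k=\gamma^2(\gamma\bar\kappa)^{-2^{1-k}}$. Then

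$$u_1=\gamma/\bar\kappa,\qquad u_{k+1}=\gamma\sqrt{u_k},\qquad 1\le u_1\le\gamma\le u_2\le\dots\le u_M=T/\tilde d\le\gamma^2. \tag{2}$$

To check the value of $u_M$, view it as a function of $\gamma$. It is the maximum of the increasing functions $\gamma^{1/a_{M-1}}$ and $\gamma^{1/a_M}\kappa^{-2^{1-M}}$. Our $\gamma$ is the first point at which either of them reaches $T/\tilde d$.

## 3 Technical Overviews

### 3.1 Upper Bounds

After the first batch, we play the maximizer of the current estimate plus Gaussian noise. The covariance of the noise is learned on past contexts, so that it is comparable to a multiple of the inverse information matrix that the policy will produce. The next regression error is then dominated by a smaller copy of the same noise. Convexity turns this reduction in scale into a reduction in regret.

Rare contexts need separate care, because the estimate can be arbitrarily wrong on them and these errors could persist across batches. We therefore discard the estimate on any context where its predicted rewards span more than $4$. This test takes two oracle calls and keeps all estimated gaps bounded.

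In the first batch there are no past contexts. We build an approximate optimal design for each set separately, using random queries. Only this step benefits from a large budget.

### 3.2 Lower Bounds

A hard context contains many frequent arms and one rare arm, and only the rare arm has an unknown reward. From a single context, the learner cannot tell which arm is rare. We add a large cloud of shorter arms that wins almost every oracle query. A learner with a limited budget then sees only the cloud, and its first batch is less informative still. Other contexts carry rewards at all relevant scales at once, so that changing the batch lengths does not help.

## 4 Context-blind Batch Learning: Algorithm and Regret Analysis

Let $M_0=2+\lceil\log\log(2T/\tilde d)\rceil$. Since $a_{M_0-1}\le\frac12+2^{1-M_0}$, we have

$$\mathcal R_{M_0}(\kappa)\le\sqrt{2\tilde dT}\le\sqrt2\,\mathcal R_M(\kappa).$$

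Thus Corollary 1 follows from Theorem 1, and we may replace $M$ by $\min\{M,M_0\}$. By (2), we then have $M\le C\gamma^{1/36}$.

For a context $X$ and a vector $v$, let $\Delta_v(x)=\max_{x'\in X}(x'-x)^\top v$. The true gap is $\Delta=\Delta_\theta\in[0,2]$. Given an estimate $\hat\theta$, its *guarded version* on $X$ is

$$\hat\theta_X=\begin{cases}\hat\theta&\text{if }\big(\mathcal O_X(\hat\theta)-\mathcal O_X(-\hat\theta)\big)^\top\hat\theta\le4,\\ 0&\text{otherwise.}\end{cases}$$

Write $\hat\Delta=\Delta_{\hat\theta_X}\in[0,4]$. We measure the error of $\hat\theta$ on $X$ by

$$e_X(\hat\theta)=\max_{x\in X}\big\{|\hat\Delta(x)-\Delta(x)|-\Delta(x)/2\big\}\in[0,4].$$

By definition,

$$\Delta\le2\hat\Delta+2e_X(\hat\theta),\qquad \hat\Delta\le2\Delta+e_X(\hat\theta). \tag{3}$$

**The first policy.** If $Q<Q_0$, the policy $\pi_1$ plays the answer to one fixed query. Otherwise, let $N_0=24h\ell$ and $q=\lfloor Q/Q_0\rfloor$. On a context $X$, the policy generates $z_1,\dots,z_{N_0}$ together with their discounted matrices (1). At step $i$, it sends $q$ independent queries from $\mathcal N(0,A_i^{-1})$ and lets $z_i$ be the answer with the largest $\|\cdot\|_{A_i^{-1}}$ norm. It then plays a uniformly chosen $z_i$.

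**The schedule.** Let $C_1$ be a universal constant for which Lemmas 4 and 5 below hold. Put $n_1=\lceil\gamma\tilde d\rceil$ and $\beta_1=C_1/\sqrt{u_1}$. For $2\le k\le M$, put

$$\bar n_k=4^{k-M}u_k\tilde d,\qquad n_k=\lceil\bar n_k\rceil,\qquad N_k=\min\{n_{k-1},n_k\},\qquad p_k=d\ell^2/N_k,$$

$$\beta_k=C_1\Big(\sqrt{\tilde d/n_k}+p_k\Big),\qquad \alpha_k=\beta_{k-1}+136\sqrt{\tilde d/n_k}+p_k^{3/4}.$$

All $n_k$ are at most $n_M=T$.

> **Algorithm 1: Context-Blind Batch Learning with an Oracle**
>
> For $k=1,\dots,M$, stopping after round $T$:
> 1. Run $\pi_k$ for $2n_k$ rounds.
> 2. Let $\hat\theta_k$ be the ridge estimate from the first $n_k$ of these rounds.
> 3. If $k<M$, obtain $\pi_{k+1}$ from Algorithm 2, with inputs $\hat\theta_k$, $\alpha_{k+1}$ and the last $N_{k+1}$ contexts of the batch.

Algorithm 2 and its output each use three calls per context, and $\pi_1$ uses at most $Q/2$. This gives the claims about oracle calls in Theorem 1.

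### 4.1 The Regret Analysis: Proof of Theorem 1

For $f\in\{\Delta,\hat\Delta\}$ and a covariance matrix $S$, define the *penalized width*

$$\mathcal W_X(S;f)=\mathbb E_{\zeta\sim\mathcal N(0,S)}\max_{x\in X}\{x^\top\zeta-f(x)\}.$$

The next two lemmas are proved in Section 6.

**Lemma 1.** *The penalized width has the following properties.*

*(a) It is nonnegative, and nondecreasing in $S$ in the semidefinite order.*

*(b) For positive definite $P_1,\dots,P_n$ with average $\bar P$, we have $\mathcal W_X(\bar P^{-1};f)\le\frac1n\sum_i\mathcal W_X(P_i^{-1};f)$.*

*(c) For $0\le a\le1/2$, we have $\mathcal W_X(a^2S;\Delta)\le a\big(\mathcal W_X(S;\hat\Delta)+e_X(\hat\theta)\big)$.*

**Lemma 2.** *Fix a context $X$ and actions $y_1,\dots,y_n$, and let $\hat\theta$ be their ridge estimate. In expectation over the noise,*

$$\mathbb E\,e_X(\hat\theta)\le4\min\{1,\mathcal W_X(256\Lambda^{-1};\Delta)\}.$$

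#### 4.1.1 The First Batch

**Lemma 3.** *Suppose $Q\ge Q_0$, and let $V_X=\mathbb E_{y\sim\pi_1(X)}yy^\top$. There is $H\le CL\kappa$ such that $xx^\top\preccurlyeq H(V_X+\mu\mathbf I)$ for every context $X$ and every $x\in X$.*

*Proof.* Condition on the steps before $i$, and let $\sigma_i=\max_{x\in X}\|x\|_{A_i^{-1}}$. Apply Lemma 9(c) to an action attaining this maximum. With probability at least $1/3$, some query $\zeta$ satisfies $\mathcal O_X(\zeta)^\top\zeta\ge c\sigma_i\sqrt{\log(2q)}$.

By Lemma 9(a) and a union bound, with probability at least $11/12$ all $q$ queries satisfy

$$(x^\top\zeta)^2\le4\ln(24q2^L)\,\|x\|^2_{A_i^{-1}}\qquad\text{for all }x\in X.$$

Hence, with probability at least $1/4$, we have $\|z_i\|_{A_i^{-1}}^2\ge\sigma_i^2/\rho$, where $\rho=C(1+L/\log(2q))$.

The span of $X$ has dimension at most $h$. Lemma 8 therefore gives

$$\mathbb E\,\#\{i:\sigma_i^2>\rho\}\le4\,\mathbb E\sum_i\min\{1,\|z_i\|^2_{A_i^{-1}}\}\le12h\ell=N_0/2.$$

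For every other index, $xx^\top\preccurlyeq\rho A_i$. Summing, taking expectations and using Lemma 8 again,

$$\frac{N_0}{2}\,xx^\top\preccurlyeq\rho\,\mathbb E\sum_iA_i\preccurlyeq\frac{\rho N_0}{\ell}\,(\mu\mathbf I+N_0V_X).$$

So we may take $H=48\rho h$. Since $\log(2q)\ge\frac12\log(2Q/Q_0)$, this is at most $CL\kappa$. ∎

**Lemma 4.** *For a fresh context $X\sim D$, we have $\mathbb E\,e_X(\hat\theta_1)\le C_1/\sqrt{u_1}$.*

*Proof.* If $\kappa\ge\gamma$, then $u_1=1$ and the bound $e_X\le4$ suffices. Otherwise $Q\ge Q_0$. Let $\phi=\mathrm{Tr}((V_X+\mu\mathbf I)\Lambda^{-1})$. By Lemma 3,

$$\mathcal W_X(256\Lambda^{-1};\Delta)\le16\sqrt{H\phi},\qquad \max_{x\in X}\|x\|^2_{\Lambda^{-1}}\le H\phi .$$

The second inequality and $\mu\,\mathrm{Tr}(\Lambda^{-1})\le d/T$ give

$$\min\{1,H\phi\}=\frac{H\phi}{\max\{1,H\phi\}}\le H\Big(\mathbb E_{y\sim\pi_1(X)}\min\{1,\|y\|^2_{\Lambda^{-1}}\}+\frac dT\Big).$$

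Now $\min\{1,\|y\|^2_{\Lambda^{-1}}\}\le2\|y\|^2_{(\Lambda+yy^\top)^{-1}}$. The vectors $y,y_1,\dots,y_{n_1}$ are i.i.d., so the right side has expectation at most $2d/(n_1+1)$. Thus $\mathbb E\min\{1,H\phi\}\le3dH/n_1\le C/u_1$. Lemma 2 and Jensen's inequality finish the proof. ∎

#### 4.1.2 The $k$-th Batch ($k\ge2$)

Section 5 proves the following guarantee.

**Lemma 5.** *Let $N\le n\le T$ and $p=d\ell^2/N$. Let $\hat\theta$ be a random vector, let $X\sim D$ be a fresh context, and let $\alpha$ be a number with*

$$\alpha\ge\max\Big\{\mathbb E\,e_X(\hat\theta),\ 136\sqrt{\tilde d/n},\ p^{3/4}\Big\}.$$

*Let $\pi$ be the output of Algorithm 2 on $\hat\theta$, $\alpha$ and $N$ i.i.d. contexts independent of $\hat\theta$. Let $\hat\theta'$ be the ridge estimate from $n$ fresh rounds of $\pi$. Then the expected regret of $\pi$ on a fresh context is at most $C_1\alpha$, and*

$$\mathbb E\,e_X(\hat\theta')\le C_1\Big(\sqrt{\tilde d/n}+p\Big).$$

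The contexts in the second half of batch $k-1$ are independent of $\hat\theta_{k-1}$. By induction from Lemma 4, we obtain $\mathbb E\,e_X(\hat\theta_k)\le\beta_k$, and each round of batch $k\ge2$ has expected regret at most $\min\{2,C_1\alpha_k\}$.

#### 4.1.3 Summing over the Batches

Stopping at round $T$ only lowers the regret, so

$$R_T\le4n_1+4M+2C_1\sum_{k=2}^M\bar n_k\alpha_k .$$

By (2), the main terms of the sum satisfy $\bar n_2/\sqrt{u_1}\le\gamma\tilde d$ and

$$\bar n_k\sqrt{\tilde d/n_{k-1}}\le2^{k-M+1}\gamma\tilde d\quad(k\ge3),\qquad \bar n_k\sqrt{\tilde d/n_k}\le2^{k-M}\gamma\tilde d\quad(k\ge2).$$

They add up to $O(\gamma\tilde d)$.

For the remaining terms, we use $u_k=\gamma u_{k-1}^{1/2}=\gamma^{3/2}u_{k-2}^{1/4}$, together with $u_1\le\gamma\le u_2$ and $n_1\ge\gamma\tilde d$. These give

$$\frac{\bar n_k}{n_{k-1}}\le4\gamma^{1/2},\qquad \frac{\bar n_k}{n_{k-2}}\le16\gamma^{3/4}\ \ (k\ge3),\qquad \frac{\bar n_k}{n_{k-1}^{3/4}}\le4\tilde d^{1/4}\gamma^{3/4},\qquad \bar n_k^{1/4}\le\tilde d^{1/4}\gamma^{1/2}.$$

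Hence each term $\bar n_kp_{k-1}$ or $\bar n_kp_k^{3/4}$ is at most $16d\ell^2(L\gamma)^{3/4}$. Since $M\le C\gamma^{1/36}$,

$$R_T\le C\big(\gamma\tilde d+d\ell^2(L\gamma)^{7/9}\big).$$

The last term is at most $\ell^2\gamma\tilde d$. By Young's inequality, it is also at most $\gamma\tilde d+d\ell^9$. As $\gamma\tilde d=\mathcal R_M(\kappa)$, Theorem 1 follows. ∎

## 5 Learning the Exploration Policy

> **Algorithm 2: PerturbedExploration**
>
> Input: an estimate $\hat\theta$, a level $\alpha$, and contexts $X_1,\dots,X_N$.
>
> Set $\tau=1/(156\ell)$, $s^2=\alpha^2N/(\tilde d\ell)$, and $A_1$ as in (1). For $i=1,\dots,N$:
> 1. Let $\pi^i$ be the policy that, on a context $X$, draws $\zeta\sim\mathcal N(0,s^2A_i^{-1})$ and returns $\mathcal O_X(\hat\theta_X+\zeta)$.
> 2. Draw $y\sim\pi^i(X_i)$ and clip it to $z_i=\min\{1,\sqrt\tau/\|y\|_{A_i^{-1}}\}\,y$.
> 3. Compute $A_{i+1}$ by (1).
>
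> Return the policy $\pi$ that, in each round, draws $I$ uniformly from $\{1,\dots,N\}$ and runs $\pi^I$.

### 5.1 Analysis: Proof of Lemma 5

If $p>1$, then $\alpha>1$ and both claims are trivial. Assume $p\le1$. Let $(X,I,\zeta,y)$ describe one fresh round of $\pi$, and let $\mathcal C$ be the event $\|y\|_{A_I^{-1}}^2>\tau$.

**Clipping is rare.** Given $I=i$, the pair $(A_I,y)$ has the same law as the corresponding pair at step $i$ of Algorithm 2. Lemma 8 and Markov's inequality give

$$\mathbb E\min\{\tau,\|y\|_{A_I^{-1}}^2\}\le3d\ell/N,\qquad \Pr[\mathcal C]\le468p. \tag{4}$$

Given $\hat\theta$ and the run of Algorithm 2, call a pair $(X,i)$ *good* if $\mathcal C$ has probability at most $1/8$ over $\zeta$ when $\pi^i$ is run on $X$. Let $\mathcal G$ be the event that $(X,I)$ is good. By (4), $\Pr[\mathcal G^c]\le Cp$.

**Good pairs have small width.** The action $y$ maximizes $x^\top\zeta-\hat\Delta(x)$. Therefore

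$$\mathcal W_X(s^2A_I^{-1};\hat\Delta)+\mathbb E_\zeta\hat\Delta(y)=\mathbb E_\zeta\,y^\top\zeta,\qquad \max_{x\in X}x^\top\zeta\le4+y^\top\zeta. \tag{5}$$

By Lemma 9(a), $|y^\top\zeta|\le s\|y\|_{A_I^{-1}}Z$ for a variable $Z$ with $\mathbb E_\zeta Z^2\le6L$. The Cauchy–Schwarz inequality and (4) yield

$$\mathbb E\big[\mathbf 1_{\mathcal C^c}|y^\top\zeta|\big]\le s\sqrt{3d\ell/N}\,\sqrt{6L}=\sqrt{18}\,\alpha .$$

Next, fix a good pair. With probability at least $3/4$ over $\zeta$, the event $\mathcal C$ fails and $Z^2\le48L$. In that case, (5) gives

$$\max_{x\in X}x^\top\zeta\le4+s\sqrt{48\tau L}\le4+\alpha/\sqrt p.$$

Since $\zeta$ is symmetric, $\max_x|x^\top\zeta|$ obeys the same bound with probability at least $1/2$. Lemma 9(b) and Hölder's inequality now give

$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal C}|y^\top\zeta|\big]\le C(4+\alpha/\sqrt p)\,p^{3/4}\le C\alpha .$$

Combining the two estimates with (5),

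$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(\mathcal W_X(s^2A_I^{-1};\hat\Delta)+\hat\Delta(y)\big)\Big]\le C\alpha. \tag{6}$$

Both summands are nonnegative. Hence $\mathbb E\hat\Delta(y)\le C\alpha+4\Pr[\mathcal G^c]\le C\alpha$, and (3) proves the regret claim.

**The deployed policy collects enough information.** Condition on $\hat\theta$. Let $\Sigma_i$ be the conditional mean of $z_iz_i^\top$ given the earlier steps, and put $\Sigma=\sum_i\Sigma_i$. Each $\Sigma_i$ is a function of $A_i$, and hence of the earlier matrices $z_jz_j^\top$. Clipping ensures that

$$z_iz_i^\top\preccurlyeq\tau A_i\preccurlyeq\tau\Big(\mu\mathbf I+\sum_{j<i}z_jz_j^\top\Big)\preccurlyeq\tau U.$$

Apply Lemma 10 with the third matrix as $W_i$ and with $\delta=1/T$. Since $26\ell\tau=1/6$, with probability at least $1-1/T$ we have

$$U\preccurlyeq\mu\mathbf I+\tfrac32\Sigma+\tfrac16U,\qquad\text{that is,}\qquad \Sigma\succcurlyeq\tfrac59U-\tfrac23\mu\mathbf I .$$

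Now condition on the run of Algorithm 2 as well. Clip each of the $n$ deployed actions using the matrix $A_I$ of its round. The outer products of the clipped actions are i.i.d., have mean $\Sigma/N$, and are bounded by $\tau U$. Apply Lemma 10 again, and use $n\ge N$ and $n\mu\le\lambda$. With overall probability at least $1-2/T$,

$$\Lambda\succcurlyeq\lambda\mathbf I+\frac n{2N}\Sigma-\frac16U\succcurlyeq\frac n{9N}U. \tag{7}$$

**The error contracts.** Let

$$S=s^2(2U/\ell)^{-1}=\frac{\alpha^2N}{2\tilde d}U^{-1},\qquad a=\frac{68}{\alpha}\sqrt{\tilde d/n}\le\frac12 .$$

When (7) holds, $256\Lambda^{-1}\preccurlyeq a^2S$.

Let $J$ be the set of indices $i$ for which $(X,i)$ is good. Then $\Pr[|J|<N/2]\le2\Pr[\mathcal G^c]\le Cp$. If $|J|\ge N/2$, Lemma 8 gives $|J|^{-1}\sum_{i\in J}A_i\preccurlyeq2U/\ell$. When (7) also holds, the three parts of Lemma 1 give

$$\mathcal W_X(256\Lambda^{-1};\Delta)\le a\Big(\frac2N\sum_{i\in J}\mathcal W_X(s^2A_i^{-1};\hat\Delta)+e_X(\hat\theta)\Big).$$

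The right side is nonnegative, and by (6) its expectation is at most $Ca\alpha$. The deployed actions are independent of the noise in their own batch, so Lemma 2 applies conditionally on everything except that noise. We conclude that

$$\mathbb E\,e_X(\hat\theta')\le Ca\alpha+Cp+8/T\le C_1\Big(\sqrt{\tilde d/n}+p\Big).\qquad∎$$

## 6 Proofs of the Gaussian Comparison Lemmas

### 6.1 Proof of Lemma 1

(a) Some action has $f(x)=0$, which gives nonnegativity. The map $\zeta\mapsto\max_x\{x^\top\zeta-f(x)\}$ is convex, so adding an independent centered Gaussian cannot decrease its mean.

(b) Let $G_i=(\bar P^{-1/2}P_i\bar P^{-1/2})^{-1/2}$, and let $\bar G$ be the average of the $G_i$. The scalar inequality $v^{-1/2}\ge(3-v)/2$ gives $\bar G\succcurlyeq\mathbf I$, so $\bar G^2\succcurlyeq\mathbf I$. For a standard Gaussian vector $g$, the vector $\bar P^{-1/2}G_ig$ has covariance $P_i^{-1}$. The average of these vectors has covariance $\bar P^{-1/2}\bar G^2\bar P^{-1/2}\succcurlyeq\bar P^{-1}$. Now use convexity and (a).

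(c) By (3), $\Delta\ge2a\Delta\ge a(\hat\Delta-e_X(\hat\theta))$. Substitute this into the definition of $\mathcal W_X(a^2S;\Delta)$. ∎

### 6.2 Proof of Lemma 2

Let $x^*$ be optimal in $X$, let $\xi=\hat\theta-\theta$, and define

$$G(v)=\max_{x\in X}\{(x-x^*)^\top v-\Delta(x)\}.$$

This function is convex and nonnegative, and $G(0)=0$. From $\Delta_{\hat\theta}(x)-\Delta(x)=G(\xi)-(x-x^*)^\top\xi$ we obtain

$$\max_{x\in X}\{|\Delta_{\hat\theta}(x)-\Delta(x)|-\Delta(x)/2\}\le G(2\xi)+G(-2\xi).$$

If the guard keeps $\hat\theta$, the left side equals $e_X(\hat\theta)$. Otherwise the left side exceeds $1$, while $e_X(\hat\theta)=\max_x\Delta(x)/2\le1$. In both cases, $e_X(\hat\theta)\le G(2\xi)+G(-2\xi)$.

We next show that a noise variable $\epsilon$ is dominated in the convex order by $4g$, where $g\sim\mathcal N(0,1)$. Both are centered, so it suffices to check $\mathbb E(\pm\epsilon-a)_+\le\mathbb E(4g-a)_+$ for $a\ge0$. Use $v_+\le e^{sv-1}/s$ with $s=a+1$, and then $(v+a/4)^2/2\le v^2+a^2/16$:

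$$\mathbb E(\pm\epsilon-a)_+\le e^{-(1+a^2)/2}\le\frac{4e^{-a^2/16}}{\sqrt{2\pi}}\int_0^\infty ve^{-v^2}\,dv\le\mathbb E(4g-a)_+ .$$

Write $\xi=\nu+b$, with $\nu=\Lambda^{-1}\sum_t\epsilon_ty_t$ and $b=-\lambda\Lambda^{-1}\theta$. Put $W=\mathcal W_X(256\Lambda^{-1};\Delta)$. Replacing the noises by Gaussians one at a time and using Lemma 1(a) gives $\mathbb EG(\pm4\nu)\le W$.

For the bias, note that $\|b\|_\Lambda^2\le\lambda B^2=1$. With $\sigma_x=\|x-x^*\|_{\Lambda^{-1}}$, the bound $\Pr[g\ge1/4]\ge1/3$ gives

$$G(\pm4b)\le\max_x\,(4\sigma_x-\Delta(x))_+\le3\max_x\mathbb E(16\sigma_xg-\Delta(x))_+\le3W .$$

By convexity, $\mathbb EG(\pm2\xi)\le2W$. Together with $e_X\le4$, this proves the lemma. ∎

## 7 Regret Lower Bound for Context-blind Batch Learning

We prove Theorem 2 by bounding the expected regret on a random instance with standard Gaussian noise. Let $\kappa$ be the value in the theorem, and define $\gamma,\bar\kappa,u_k$ as in Section 2. We assume $h\ge16$ until the last paragraph of this section. Each context is of one of the following two kinds, with probability $1/2$ each.

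**Cube contexts.** Let $m=\min\{\lceil d/2\rceil,\lfloor\log K\rfloor\}\ge L/2$. Among the first $\lceil d/2\rceil$ coordinates, form $b=\lfloor\lceil d/2\rceil/m\rfloor$ disjoint blocks of size $m$, so that $bm\ge d/4$. A cube context chooses a block uniformly. It offers all vectors with entries $\pm1/m$ on that block and zeros elsewhere. For each of these $bm$ coordinates $j$, let $w_j$ be the corresponding standard basis vector.

**Masked contexts.** Let $h'=\lfloor h/4\rfloor$ and $r=\lfloor d/4\rfloor$. In the last $\lfloor d/2\rfloor$ coordinates, draw uniformly random orthonormal vectors $s_1,\dots,s_{h'-1},v_1,\dots,v_r$, once for the whole run. Let $F_j$ be the matrix with columns $s_1,\dots,s_{h'-1},v_j$. A masked context chooses $j\le r$ uniformly and offers a set $X^j$, defined in one of three ways. Cases I and II serve the first claim of the theorem, and Case III serves the second.

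*Case I: $L\le1024\log(Q+h)$.* The set $X^j$ consists of the columns of $F_j$ and their negatives. Put $w_j=v_j$.

*Case II: $L>1024\log(Q+h)$.* Split the coordinates of $\mathbb R^{h'}$ into $\lceil h'/\lfloor L/8\rfloor\rceil\le32h'/L$ groups of size at most $L/8$. For each group, take a $1/2$-net of its unit sphere with at most $5^{L/8}$ points, and let $Y$ be the union of these nets. Since $h\le2^{L/1024}$, we have $|Y|\le h'5^{L/8}\le K/2$. By considering the group on which $u$ is longest,

$$\max_{y\in Y}y^\top u\ge\|u\|_2\sqrt{L/(128h')}\qquad\text{for all }u\in\mathbb R^{h'}. \tag{8}$$

Let $\rho^2=1024\log(Q+h)/L<1$, and draw once an independent uniform orthogonal matrix $O$ of order $h'$. The set $X^j$ is that of Case I together with the *cloud* $\rho F_jOY$. Put $w_j=v_j$.

*Case III: $Q\le h/16$ and $\kappa=\infty$.* With $\iota=1/(d^2T)$, let $X^j=\{\pm s_1,\dots,\pm s_{h'-1},\pm\iota v_j\}$ and $w_j=v_j/\iota$.

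Every set has at most $K$ elements. The oracle breaks ties toward shorter vectors in Case II and toward longer vectors in Case III. Remaining ties are broken lexicographically.

**Lemma 6.** *Fix a policy with budget $Q$, chosen independently of the random instance. Its action $y$ on $X^j$ satisfies $\mathbb E(y^\top w_j)^2\le C/(L\bar\kappa)$.*

*Proof.* We may condition on the seed of the policy. In Cases I and II, permuting the columns of $F_j$ while keeping $F_jO$ fixed preserves both the joint law of $(F_j,F_jO)$ and the set $X^j$. Therefore

$$\mathbb E(y^\top v_j)^2=\mathbb E\|y\|_2^2/h' .$$

In Case I, this equals $1/h'$, and $L\kappa\le1024h$ gives the claim.

In Case II, condition on $F_jO$. Each column of $F_j$ is then uniform on the unit sphere of a fixed $h'$-dimensional space. Running the policy against the cloud alone produces at most $Q$ fixed queries. By (8) and the spherical cap bound (Lemma 9(d)), a given column or its negative strictly beats the cloud on a given query with probability at most

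$$2e^{-\rho^2L/256}\le2(Q+h)^{-4}.$$

If this never happens, the real run coincides with the run against the cloud. So $y$ lies outside the cloud with probability at most $2Qh'(Q+h)^{-4}\le1/h\le\rho^2$. It follows that $\mathbb E(y^\top v_j)^2\le2\rho^2/h'\le C/(L\kappa)$.

In Case III, consider the first query answered by $\pm\iota v_j$. The earlier answers form one of at most $(2h')^Q$ sequences of signed indices. Fix such a sequence and condition only on the vectors that it names. This determines the query $u$ that would follow it.

Since $h'\ge4Q$, there are at least $Q$ unnamed vectors $s_i$. The inner products of $u$ with $v_j$ and with $Q$ of these form a spherically symmetric vector in $\mathbb R^{Q+1}$. With independent standard Gaussians $g_0,\dots,g_Q$, the probability that $u$ is answered by $\pm\iota v_j$ is therefore at most

$$\Pr\Big[\iota|g_0|>\max_{1\le i\le Q}|g_i|\Big]\le\mathbb E(\iota|g_0|)^Q\le(\iota\sqrt Q)^Q .$$

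A union bound gives $\mathbb E(y^\top w_j)^2\le(2h'\iota\sqrt Q)^Q\le1/T\le1/(L\gamma)$. ∎

**Splitting the regret.** From now on, $j$ ranges over the disjoint union of the cube and masked indices. We take $\theta=\sum_j\theta_jw_j$, where the $\theta_j\in[-1,1]$ are independent of each other and of $D$. All mean rewards lie in $[-1,1]$. Moreover $\|\theta\|_2\le\sqrt d$ in Cases I and II, and $\|\theta\|_2\le d^3T$ in Case III.

Call $j$ *active* in a round if its block, or its set $X^j$, is offered. Let $\sigma_j=1/m$ for cube indices and $\sigma_j=1$ for masked indices. Then $|y_t^\top w_j|\le\sigma_j\mathbf 1[j\text{ active}]$, and the regret of round $t$ is the sum of the nonnegative terms

$$\mathrm{reg}_{t,j}=\sigma_j|\theta_j|\,\mathbf 1[j\text{ active}]-\theta_j\,y_t^\top w_j .$$

The weights $\omega_j=\sigma_j\Pr[j\text{ active}]$ sum to $1/2$ over each kind of index.

The *record* $\mathcal H(k,n)$ consists of the learner's seed, the random vectors and matrix defining $D$, and the data of those among the first $k-1$ batches that end by time $n$.

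**Lemma 7.** *Fix $j$ and $\delta\in(0,1]$. Let $P_0$ and $P_\pm$ be the laws of the run when $\theta_j$ is set to $0$ and to $\pm\delta$. Suppose that the sum of $(y_s^\top w_j)^2$ over the rounds $s$ in a record has $P_0$-mean at most $J$. Let $\mathcal E$ be an event determined by that record, on which round $t$ belongs to the first unrecorded batch. Then $|P_\pm(\mathcal E)-P_0(\mathcal E)|\le\delta\sqrt J/2$, and*

$$\tfrac12(\mathbb E_++\mathbb E_-)[\mathrm{reg}_{t,j}]\ge\omega_j\delta\,\big(P_0(\mathcal E)-\delta\sqrt J\big).$$

*Proof.* Conditioning on the other coordinates of $\theta$ and applying the chain rule shows that the laws of the record satisfy $\mathrm{KL}(P_0\|P_\pm)\le\delta^2J/2$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt J/2$.

On $\mathcal E$, the conditional law of $(X_t,y_t)$ given the record does not depend on $\theta$, and $X_t$ has conditional law $D$. So the conditional mean of $y_t^\top w_j$ is $\omega_j\psi$, where $\psi\in[-1,1]$ is a function of the record. Hence

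$$\mathbb E_\pm[\mathrm{reg}_{t,j}]\ge\omega_j\delta\,\mathbb E_\pm[\mathbf 1_{\mathcal E}(1\mp\psi)]\ge\omega_j\delta\,\big(\mathbb E_0[\mathbf 1_{\mathcal E}(1\mp\psi)]-\delta\sqrt J\big).$$

Average over the two signs. ∎

For a cube index and the record $\mathcal H(k,n)$, we may take $J=4n/\tilde d$, because $\mathbb E(y_s^\top w_j)^2=1/(2bm^2)\le4/\tilde d$.

*Proof of Theorem 2.* First, give each cube coordinate the value $\pm\frac14\sqrt{\tilde d/T}$ with a uniform sign, and set the others to zero. Lemma 7, with the record $\mathcal H(M+1,t-1)$ and the sure event, gives total regret at least $\sqrt{\tilde dT}/16$. This suffices when $\gamma^2\le128T/\tilde d$.

Otherwise, (2) gives $\gamma>128$ and $u_k/u_{k-1}=\gamma^2/u_k>128$. Define

$$\mathcal T_0=0,\qquad\mathcal T_1=\gamma\tilde d/2,\qquad\mathcal T_k=64^{M-k}u_k\tilde d\quad(2\le k\le M).$$

Then $\mathcal T_M=T$ and $\mathcal T_k\ge2\mathcal T_{k-1}$, and the interval $(\mathcal T_{k-1},\mathcal T_k]$ contains at least $\mathcal T_k/4$ rounds.

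Let $t_k$ be the end of the learner's $k$-th batch, with $t_0=0$ and with $t_k=T$ for unused batches. Put

$$\mathcal E_k=\{t_{k-1}\le\mathcal T_{k-1},\ t_k\ge\mathcal T_k\}.$$

One of these events always occurs: take the first $k\ge1$ with $t_k\ge\mathcal T_k$. Lemma 7 applies to $\mathcal E_k$, the record $\mathcal H(k,\mathcal T_{k-1})$, and every round in $(\mathcal T_{k-1},\mathcal T_k]$.

The length and policy of the first batch depend only on the seed. For a masked index and $k=2$, Lemma 6 therefore bounds the mean in Lemma 7 by

$$\frac{\mathcal T_1}{2r}\cdot\frac{C}{L\bar\kappa}\le C_2u_1,$$

where $C_2\ge1$ is universal.

We now choose the prior. Each masked coordinate is $\pm\delta_*$, where $\delta_*=1/(24\sqrt{C_2u_1})$. For $2\le k\le M$, put

$$q_k=2^{k-M-3},\qquad \delta_k=\frac{q_k}{4}\sqrt{\tilde d/\mathcal T_{k-1}}.$$

Each cube coordinate has magnitude $1$ with probability $1/4$ and magnitude $\delta_k$ with probability $q_k$. It is zero with the remaining probability, which is at least $1/2$. All signs are uniform. Let $P$ be the resulting law of the run. There are three possibilities.

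1. *$P(\mathcal E_1)\ge1/8$.* The event $\mathcal E_1$ does not depend on $\theta$. Apply Lemma 7 to the cube indices with $\delta=1$ and $J=0$. The regret is at least $c\mathcal T_1=\Omega(\gamma\tilde d)$.

2. *$P(\mathcal E_2)\ge1/8$.* For each masked index, the first claim of Lemma 7 gives $P_0(\mathcal E_2)-\delta_*\sqrt J\ge\frac18-\frac1{48}-\frac1{24}=\frac1{16}$. By the second claim, the regret is at least $c\,\delta_*\mathcal T_2=\Omega(\tilde du_2/\sqrt{u_1})=\Omega(\gamma\tilde d)$.

3. *Neither holds.* Fix a cube index $j$. Since $P\ge P_0/2$, we have $P_0(\mathcal E_1\cup\mathcal E_2)<1/2$. As $\sum_kq_k\le1/4$, some $k\ge3$ has $P_0(\mathcal E_k)\ge q_k$. By Lemma 7, index $j$ contributes at least
$$q_k\cdot\omega_j\delta_k\frac{q_k}2\cdot\frac{\mathcal T_k}4=\frac{\omega_j}{32}\,q_k^3\,\mathcal T_k\sqrt{\tilde d/\mathcal T_{k-1}}\ \ge\ \frac{\omega_j\,\gamma\tilde d}{32\cdot8^4}. \tag{9}$$
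Summing over the cube indices gives regret $\Omega(\gamma\tilde d)$.

This proves the theorem for $h\ge16$.

Finally, the cube contexts alone give the bound $c\,\mathcal R_M(1)$ for every $h$. Take $\kappa=1$ and replace each masked context by $\{0\}$. Then $u_1=\gamma$ and $\mathcal T_1\le64^{M-1}u_1\tilde d$, so (9) also holds for $k=2$. The second possibility can thus be dropped, with $k\ge2$ allowed in the third. For $h<16$ we have $\mathcal R_M(\kappa)\le16^{1/3}\mathcal R_M(1)$, which completes the proof. ∎

## 8 Extension to the Context-Aware Case

### 8.1 The Batch Learning Algorithm

Use the schedule of Section 4 with $\kappa=1$, so that $u_1=\gamma$ and $\gamma\tilde d=T^{a_M}\tilde d^{\,1-a_M}$. If $3n_1>T$, every policy has regret $O(\gamma\tilde d)$. Otherwise, give the first batch $3n_1$ rounds and let $p_1=d\ell^2/n_1$.

Before the batch starts, compute $\pi_1$ by running Algorithm 2 on its last $n_1$ contexts, with $\hat\theta=0$ and $\alpha=137+p_1^{3/4}$. Compute $\hat\theta_1$ from the first $n_1$ rounds, and learn $\pi_2$ from contexts in the middle third. Then continue as in Algorithm 1. Each context is queried at most six times.

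The first batch has regret at most $6n_1$. Since $e_X(0)\le1$, Lemma 5 allows us to take $\beta_1=C_1(u_1^{-1/2}+p_1)$. The only new term in Section 4.1.3 is $\bar n_2p_1\le d\ell^2\gamma^{1/2}$, which is smaller than the terms already bounded there. This proves the upper bound of Theorem 3.

### 8.2 The Lower Bound

Lemma 7 remains valid for context-aware learners. Given the record, the contexts of the first unrecorded batch are still i.i.d. from $D$, and the actions in that batch do not depend on any unrecorded reward. The last paragraph of Section 7 does not use Lemma 6, so it gives $R_T\ge c\,\mathcal R_M(1)$. ∎

## 9 Conclusion

We have shown that the batch-regret tradeoff of [1] can be attained and sharpened with a linear optimization oracle, and we have determined how it depends on the oracle budget. The whole cost of a limited budget arises in the first context-blind batch. It remains open to locate the transition between $Q=h/16$ and $Q=48h\ell$, and to decide whether the additive term $d\ell^9$ can be removed under the same budgets.

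## Appendix A: Technical Lemmas

**Lemma 8 (Discounted elliptical potential).** *Let $N\le\max\{T,24d\ell\}$, and let $z_1,\dots,z_N$ lie in the unit ball of an $r$-dimensional subspace. The matrices in (1) satisfy*

$$\sum_{i\le N}\min\{1,\|z_i\|_{A_i^{-1}}^2\}\le3r\ell,\qquad \frac1N\sum_{i\le N}A_i\preccurlyeq\frac U\ell .$$

*Proof.* The subspace is invariant under every $A_i$, so we take determinants on it. Since $A_{N+1}\preccurlyeq e^{-\ell/N}(\mu+N)\mathbf I$,

$$\sum_i\ln\big(1+\|z_i\|^2_{A_i^{-1}}\big)=r\ell+\ln\frac{\det A_{N+1}}{\det A_1}\le r\ell+r\ln(1+N/\mu)\le2r\ell .$$

The first claim follows from $\min\{1,v\}\le\ln(1+v)/\ln2$. For the second, each summand of $U$ appears in $\sum_iA_i$ with total weight at most $\sum_{j\ge1}e^{-j\ell/N}\le N/\ell$. ∎

**Lemma 9 (Gaussian and spherical estimates).** *Let $X$ be a context set and $\zeta\sim\mathcal N(0,S)$, with $S$ positive definite.*

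*(a) The variable $Z=\sup_{x\in X\setminus\{0\}}|x^\top\zeta|/\|x\|_S$, taken to be $0$ if $X=\{0\}$, satisfies $\mathbb Ee^{Z^2/4}\le2^{L+1}$ and $\mathbb EZ^2\le6L$.*

*(b) If $\Pr[\max_{x\in X}|x^\top\zeta|\le a]\ge1/2$, then $\mathbb E\max_{x\in X}|x^\top\zeta|^4\le Ca^4$.*

*(c) The maximum of $q\ge1$ independent standard Gaussians is at least $c\sqrt{\log(2q)}$ with probability at least $1/3$.*

*(d) If $v$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr[|v^\top u|>a\|u\|_2]\le2e^{-na^2/2}$ for every fixed $u$ and $a\ge0$.*

*Proof.* (a) A standard Gaussian has $\mathbb Ee^{g^2/4}=\sqrt2$. Summing over the actions bounds $\mathbb Ee^{Z^2/4}$ by $\sqrt2K$, and $Z\le\|S^{-1/2}\zeta\|_2$ bounds it by $2^{d/2}$. Jensen's inequality then gives the second moment.

(b) Applying the hypothesis to one action at a time gives $\|x\|_S\le2a$ for all $x\in X$. The maximum is thus a $2a$-Lipschitz function of a standard Gaussian vector, with median at most $a$. Gaussian concentration around the median gives the claim.

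Parts (c) and (d) are the standard bounds for Gaussian maxima and spherical caps. ∎

**Lemma 10 ([1, Lemma 1], with $\epsilon=1/2$).** *Let $W_1,G_1,\dots,W_n,G_n$ be random positive semidefinite $d\times d$ matrices. Suppose the $W_i$ are positive definite and nondecreasing, and $G_i\preccurlyeq W_i$. Let $Y_i=\mathbb E[G_i\mid W_1,G_1,\dots,G_{i-1},W_i]$. For $\delta>0$, each of the following holds with probability at least $1-\delta$:*

$$\sum_iG_i\preccurlyeq\frac32\sum_iY_i+26\ln\frac{(n+1)d}{\delta}\,W_n,\qquad \sum_iG_i\succcurlyeq\frac12\sum_iY_i-26\ln\frac{(n+1)d}{\delta}\,W_n .$$
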